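# Cancellation, Dimension and Convergence for Bipolar Weighted Argumentation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossakowski and Neuhaus proved that every well-behaved modular semantics that adds supporters and subtracts attackers diverges on some graph. They also observed that the matrix exponential converges on every graph, although its degrees cannot be computed from the degrees of the parents. We determine how much information an argument must pass on in order to reconcile cancellation with convergence.

Each argument may carry $k$ real numbers, updated synchronously by any continuous function of its initial weight and the numbers of its parents. Suppose that, on trees, an attacker and an identical supporter cancel, that strengthening the start of a chain of supports never harms its end, and that it strictly helps when the chain has length $h$. We prove that convergence on all finite graphs requires $k\geq h+1$, and that $h+1$ numbers suffice. Under these assumptions, sensitivity at every distance is possible in infinite dimension and in no finite dimension.

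For continuous semantics that sum vectors in $\mathbb R^k$ and have a neutral weight, no monotonicity is needed: the states converge on all graphs if and only if they are constant from round $k$ on. Finally, for compact ordered state spaces in which equal states cancel, the bound $k\geq h+1$ holds for every method of selecting fixpoints that allows arbitrary subgraphs to be replaced by their values.

## 1 Introduction

In Dung's abstract argumentation [6], the status of an argument is determined by a graph of attacks. Bipolar weighted argumentation adds supports and initial weights, and asks for a numerical acceptability degree for each argument [3]. Most semantics compute these degrees by repeatedly updating every argument from its parents. On cyclic graphs this process need not converge.

A widely used intuition is that pros and cons are set off against each other, so that an attacker and an equally strong supporter have no joint effect. This is the *Franklin* characteristic [3], and summation is its usual implementation. Can this intuition be retained by a semantics that converges on all graphs?

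Two findings of Mossakowski and Neuhaus [9] frame the question. Firstly, no well-behaved modular semantics based on summation converges on all graphs. Secondly, their matrix exponential semantics is based on summation and does converge, but it is not local: the degree of an argument is not determined by its weight and the degrees of its parents. This suggests that a single number per argument may be too little. Indeed, Wang and Shen [15] have recently obtained semantics that converge on all bipolar graphs by attaching two degrees to each argument.

We therefore allow an argument to carry a *state* from an arbitrary metric space, from which its degree is read off. States may be updated by any continuous function of the weight and the states of the parents. As in [9], the update is synchronous, and each argument starts with the value that it would have in isolation.

Our main result is an exact trade-off. Suppose that identical attackers and supporters cancel, and that support is monotone along chains. If the semantics converges on all graphs and always responds to a supporter at distance $h$, then **its states need at least $h+1$ real coordinates, and this number is sufficient**. The three characteristics involved concern only the real-valued degrees on trees. Apart from continuity, the auxiliary coordinates are unrestricted.

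Two further results complete the picture. For semantics based on summation, we characterise convergence without any monotonicity. We also show that abandoning iteration does not avoid the bound, if states are compact and ordered and one wants to replace arbitrary subgraphs by their values. This limits the modular design proposed at the end of [9]. Table 1 gives an overview.

| Assumptions (besides continuity) | Requirement on all graphs | Result |
|---|---|---|
| twin cancellation, support monotonicity, $h$-sensitivity | degrees converge | least dimension is $h+1$ (Thms. 1, 2) |
| the same, for every $h$ | degrees converge | possible, but not in finite dimension (Thms. 1, 2) |
| sum of width $k$, neutrality | states converge | holds iff states are constant from round $k$ on (Thm. 3) |
| Franklin, compactness, order, $h$-sensitivity | a selection satisfies substitution | least dimension is $h+1$ (Thms. 1, 4) |

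*Table 1: Overview of the results. The characteristics are defined in Section 3.*

Section 2 defines local semantics and Section 3 their characteristics. Section 4 gives the convergent constructions, which are elementary. Section 5, the main part of the paper, proves the lower bound and the characterisation for sums. Section 6 treats substitution. Sections 7 and 8 discuss related work and open questions. Two proofs are given in the appendix.

## 2 Basic Concepts

We fix an interval $W=[\underline w,\overline w]$ of initial weights, with $\underline w<\overline w$. All assumptions and counterexamples use only weights in $W$. To apply the negative results to a given semantics, one may thus take any compact interval of its weights on which the assumptions hold.

**Definition 1 (Argumentation Graph).** A *graph* is a pair $\langle G,w\rangle$ with $G\in\{-1,0,1\}^{n\times n}$ and $w\in W^n$. Argument $b$ *supports* $a$ if $G_{ab}=1$ and *attacks* $a$ if $G_{ab}=-1$. In both cases $b$ is a *parent* of $a$.

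**Definition 2 (Local Semantics).** A *local semantics* $(X,F,\rho)$ consists of

- a metric space $X$ of *states*;
- an *update function* that assigns a state $F(S,A,w)$ to finite multisets $S,A$ over $X$ and a weight $w\in W$;
- a function $\rho:X\to\mathbb R$ that gives the *degree* of a state.

For any fixed sizes of $S$ and $A$, the function $F$ must be jointly continuous in their members and in $w$. The semantics has *dimension at most $k$* if $X\subseteq\mathbb R^k$.

We regard $\mathbb R^j$ as a subset of $\mathbb R^k$ for $j\leq k$. Write $e(w)=F(\emptyset,\emptyset,w)$. For a vector $x$ of states, let $S_a(x)$ and $A_a(x)$ be the multisets of states of the supporters and attackers of $a$. The iteration is

$$f^0_a=e(w_a),\qquad f^{t+1}_a=F\big(S_a(f^t),A_a(f^t),w_a\big). \tag{1}$$

We say that *the degrees converge* on a graph if $\rho(f^t_a)$ converges for every $a$. We say that *the states converge* if every $f^t_a$ converges in $X$.

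A *tree* is an acyclic graph in which every argument except one, the *root*, has exactly one outgoing edge. A *leaf* is an argument without parents. On a tree, (1) is eventually constant, which defines the state and the degree of the root. Let $R\subseteq X$ be the set of states of roots of trees. On any graph, $f^t_a$ is the state of the tree obtained by unfolding the ancestors of $a$ to depth $t$. In particular, $f^t_a\in R$.

**Example 1.** A well-behaved modular semantics $(\mathbb D,\alpha,\iota)$ of [9] is a local semantics with $X=\mathbb D\subseteq\mathbb R$ and $\rho=\mathrm{id}$. The function $F$ applies the aggregation $\alpha$ and then the influence $\iota$. Definition 2 also covers non-modular updates, such as separate aggregations of attackers and supporters.

**Example 2.** The matrix exponential semantics of [9] assigns the degrees $\exp(G)w$. It becomes local if states are sequences. Let $X$ consist of the real sequences with $\sum_i|x_i|/i!<\infty$, with the product topology. Put

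$$F(S,A,w)=(w,s_0,s_1,\dots)\quad\text{where } s=\sum S-\sum A,\qquad \rho(x)=\sum_i \frac{x_i}{i!}.$$

Then $\rho(f^t_a)=\sum_{i\leq t}(G^iw)_a/i!$.

## 3 Characteristics of Local Semantics

The structural characteristics of anonymity and equivalence from [9] are built into Definition 2, with states in place of degrees. We now introduce the remaining ones that we need.

### 3.1 Characteristics of Degrees on Trees

**Twin cancellation.** Suppose that some argument of a tree has a supporter and an attacker whose subtrees are identical copies, including their weights. Then deleting both subtrees does not change the degree of the root. This is a weak form of Franklin, since it applies only to parents that agree in every respect.

**Support monotonicity.** If the path from a leaf of a tree to the root consists of supports, then the degree of the root is a non-decreasing function of the weight of that leaf. Paths of length $0$ are included.

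**$h$-Sensitivity** ($h\geq1$). Whenever the path from a leaf of a tree to the root consists of exactly $h$ supports, raising the weight of the leaf from $\underline w$ to $\overline w$ strictly raises the degree of the root. The increase may be arbitrarily small.

For $W\subseteq(0,1)$, the Euler-based, quadratic energy, direct aggregation and matrix exponential semantics discussed in [9] satisfy all three characteristics, for every $h$.

It is convenient to describe trees with a hole by functions. A *support step* is a map $x\mapsto F(S+x,A,w)$ on $R$, where $S,A$ are multisets over $R$ and $S+x$ adds one copy of $x$. An *attack step* is a map $x\mapsto F(S,A+x,w)$. A *context of length $j\geq0$* is a composition of $j$ steps. It is a *support context* if all steps are support steps.

Support monotonicity then says that $\rho\circ C\circ e$ is non-decreasing for all support contexts $C$. Likewise, $h$-sensitivity says that $\rho(C(e(\underline w)))<\rho(C(e(\overline w)))$ for those of length $h$.

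### 3.2 Optional Characteristics

The following characteristics concern states. The main theorem uses none of them.

**Franklin** requires $F(S+x,A+x,w)=F(S,A,w)$ for all $x\in X$ and all $S,A,w$. It implies twin cancellation.

**Sum of width $k$** means that there are continuous maps $\varphi:X\to\mathbb R^k$ and $\iota:\mathbb R^k\times W\to X$ with

$$F(S,A,w)=\iota\Big(\sum_{x\in S}\varphi(x)-\sum_{x\in A}\varphi(x),\,w\Big).$$

This implies Franklin. The aggregations *sum*, *sum-pos* and *sum*-$\sigma$ of [9] have width $1$. Such a semantics satisfies **neutrality** if $\varphi(e(w_0))=0$ for some $w_0\in W$.

**Compactness** means that $X$ is compact.

**Order** means that $X$ has a partial order, closed in $X\times X$, such that $e$ and $\rho$ are monotone and $F$ is monotone in the state of each supporter. It implies support monotonicity.

**Substitution** concerns semantics that need not be computed by iteration. For this characteristic only, graphs may also contain *fixed* arguments, which have no parents and a prescribed state in $X$. In the setting of [9], these are parentless arguments with the appropriate initial weight.

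A *solution* is a vector $x$ that respects the prescribed states and satisfies $x_a=F(S_a(x),A_a(x),w_a)$ at all other arguments. A *selection* chooses one solution for every graph. It satisfies substitution if the selected solution does not change when any set of arguments is fixed at the selected states, with their incoming edges deleted.

## 4 Convergence

Let $\iota_0$ be the combined fractional influence function of [9]:

$$\iota_0(s,w)=\frac{w}{1-s}\quad(s\leq0),\qquad \iota_0(s,w)=\frac{w+s}{1+s}\quad(s\geq0).$$

For $W\subseteq[0,1]$ and $1\leq k\leq\infty$, the *trace semantics* $\mathsf T_k$ has the state space $[0,1]^k$, with coordinates $0\leq i<k$. With $s=\sum S-\sum A$, it is given by

$$F(S,A,w)_0=w,\qquad F(S,A,w)_{i+1}=\iota_0(s_i,w),\qquad \rho(x)=\sum_{i<k}\lambda_ix_i .$$

Here the $\lambda_i$ are positive and sum to $1$.

**Theorem 1.** *The semantics $\mathsf T_k$ satisfies Franklin, compactness and order. Its states and degrees converge on all graphs. Every graph has exactly one solution, and selecting it satisfies substitution. If $W\subseteq(0,1)$, then $\mathsf T_k$ is $h$-sensitive for all $h<k$.*

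**Proof:** Franklin and compactness are immediate. Order holds for the componentwise order, because $\iota_0$ is monotone in $s$ and $e(w)=(w,w,\dots)$.

In a solution, coordinate $0$ is determined by the weights and the prescribed states, and coordinate $i+1$ is then determined by coordinate $i$. So there is exactly one solution. It remains a solution when arguments are fixed, which gives substitution. By the same induction, coordinate $i$ of $f^t$ is constant for $t\geq i$. Hence states and degrees converge.

For $0<w<1$, the function $\iota_0(\cdot,w)$ is strictly increasing. A support step therefore turns a strict increase in coordinate $i$ into a strict increase in coordinate $i+1$. After $h$ steps, coordinate $h$ has increased and no coordinate has decreased. $\square$

Thus $\mathsf T_\infty$ is based on summation, converges on all graphs, and for $W\subseteq(0,1)$ responds to supporters at every distance. With $\lambda_i=2^{-i-1}$, the degrees after $t$ rounds are within $2^{-t}$ of their limits on every graph. In particular, the limits depend continuously on the weights. Note that it is parents with equal *states* that cancel. Parents with equal degrees need not.

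Without cancellation, one dimension is enough.

**Example 3.** Let $X=\mathbb R$ and $\rho=\mathrm{id}$. List the supporters as $s_1\geq s_2\geq\dots$ and the attackers as $a_1\geq a_2\geq\dots$, and put

$$F(S,A,w)=w+\tfrac13\Big(\sum_i2^{-i}s_i-\sum_i2^{-i}a_i\Big).$$

On every graph the update is a contraction in the maximum norm. It is strictly increasing in each supporter, so the semantics is support monotone and $h$-sensitive for all $h$.

Continuity is also indispensable for a lower bound, since a discontinuous encoding stores a state of $\mathsf T_\infty$ in one real number.

## 5 Divergence

The lower bound has three ingredients. We first show that certain dynamical systems can be run inside argumentation graphs. We then show that, with too few coordinates, some difference between states can be reproduced from its own effects. Together these yield a signal that circulates forever.

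### 5.1 Messages and Circuits

An *additive form* of a local semantics consists of an abelian group $\Gamma$, a map $\varphi:R\to\Gamma$ whose image generates $\Gamma$, and a map $\psi:\Gamma\times W\to\Gamma$ such that

$$\varphi(F(S,A,w))=\psi\Big(\sum_{x\in S}\varphi(x)-\sum_{x\in A}\varphi(x),\,w\Big)$$

for all $S,A$ over $R$. In this subsection we fix an additive form. The *messages* $m^t_a=\varphi(f^t_a)$ satisfy

$$m^0_a=\psi(0,w_a),\qquad m^{t+1}_a=\psi\big((Gm^t)_a,w_a\big). \tag{2}$$

In (2) we may allow arbitrary integer matrices $G$. To obtain a graph with the same messages, replace every argument by sufficiently many copies, and join $|G_{ab}|$ copies of $b$ to each copy of $a$ with the sign of $G_{ab}$.

A *combination* $b$ is a formal integer combination of arguments. Its value $b(t)\in\Gamma$ is the corresponding combination of their messages at time $t$. The row $G_a$ is a combination, called the *input* of $a$.

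For $c\in\Gamma$ and $w\in W$, define the *increment*

$$\Delta_{c,w}(v)=\psi(c+v,w)-\psi(c,w).$$

Let $\Gamma_N$ be the set of those $v\in\Gamma$ for which some combination $b$ in an acyclic graph has $b(t)=0$ for $t<N$ and $b(t)=v$ for all large $t$. We call $v$ *remote* if it lies in every $\Gamma_N$.

**Lemma 1.** *The sets $\Gamma=\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ are subgroups, and every increment maps $\Gamma_N$ into $\Gamma_{N+1}$.*

**Proof:** Disjoint unions of graphs show that $\Gamma_N$ is a subgroup. Trees show that $\Gamma_0$ contains $\varphi(R)$, so $\Gamma_0=\Gamma$.

Let $b$ witness $v\in\Gamma_N$, and let $b'$ witness $c\in\Gamma_0$. Add two arguments of weight $w$ with inputs $b'+b$ and $b'$. Their difference vanishes for $t<N+1$ and is eventually $\Delta_{c,w}(v)$. $\square$

A *circuit* is a map $\Phi:\Gamma^n\to\Gamma^n$ of the form

$$\Phi(v)_i=\sum_r \kappa_{ir}\,\Delta_{c_r,w_r}(v_{j(r)}), \tag{3}$$

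where $r$ ranges over a finite set and the $\kappa_{ir}$ are integers. Every circuit satisfies $\Phi(0)=0$.

We cannot choose the starting vector of (1), because the weights determine it. The next lemma overcomes this. Its proof, in the appendix, runs two orbits of $\Phi$ around the same ring.

**Lemma 2.** *Let $\Phi$ be a circuit and let $v\in\Gamma^n$ have remote entries. There are a graph, a vector $Y$ of $n$ combinations and integers $t_1,t_2\geq0$, $L\geq1$ such that, for all $q\geq0$,*

$$Y(t_1+qL)=\Phi^{qL}(v),\qquad Y(t_2+qL)=0 .$$

### 5.2 Self-Sustaining Chains

Throughout this subsection we assume twin cancellation and support monotonicity. We first obtain an additive form by identifying states that no tree can tell apart.

For $x,y\in R$, write $x\equiv y$ if $\rho(C(x))=\rho(C(y))$ for all contexts $C$. Write $x\preceq y$ if $\rho(C(x))\leq\rho(C(y))$ for all support contexts $C$. We shall use only the following direct consequences of the definitions and the two characteristics.

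- **(E)** The relation $\equiv$ is an equivalence that is preserved by all steps. The function $\rho$ is constant on its classes, and $F(S+x,A+x,w)\equiv F(S,A,w)$ for $x\in R$ and $S,A$ over $R$.
- **(O)** The relation $\preceq$ induces a preorder on these classes. The maps $e$, $\rho$ and all support steps are monotone.

Let $\Gamma$ be the free abelian group on the classes $[x]$, and put $\varphi(x)=[x]$. For $s,s'\in\Gamma$, write $s\leq s'$ if $s'-s$ is a finite, possibly empty, sum of terms $[y]-[x]$ with $x\preceq y$. This is a preorder compatible with addition. We extend it to vectors componentwise.

**Lemma 3.** *The pair $(\Gamma,\varphi)$ extends to an additive form in which each $\psi(s,w)$ is a single class. If $s\leq s'$, then $\psi(s,w)\preceq\psi(s',w)$. Hence circuits with non-negative coefficients are monotone.*

**Proof:** By (E), the class of $F(S,A,w)$ is unchanged when one parent is replaced by an equivalent one, or when a cancelling pair is added or removed. It therefore depends only on $w$ and $\sum_S[x]-\sum_A[x]$. This defines $\psi$.

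For monotonicity, it suffices to treat $s'=s+[y]-[x]$ with $x\preceq y$. The map $[z]\mapsto\psi(s-[x]+[z],w)$ is induced by a support step. It sends $[x]$ to $\psi(s,w)$ and $[y]$ to $\psi(s',w)$, so (O) applies. Consequently all increments are monotone for $\leq$. $\square$

A *chain of length $j$* is a map $\gamma=C\circ e:W\to R$, where $C$ is a support context of length $j$. Let $\sim_\gamma$ be the least equivalence on $R$ that contains $\equiv$ and all pairs

$$\big(C'(\gamma(u)),\,C'(\gamma(u'))\big),\qquad u,u'\in W,\quad C'\text{ a support context of length}\geq1. \tag{4}$$

We call $\gamma$ *self-sustaining* if $\gamma(W)$ lies in a single class of $\sim_\gamma$. In other words, every change along $\gamma$ can be pieced together from the effects that changes along $\gamma$ have on other arguments.

We look for such a chain in a specific family. For a sequence $\theta=(\theta_0,\theta_1,\dots)$ in $W$, let $\theta|j=(\theta_0,\dots,\theta_{j-1})$. Define maps $\gamma_p:W\to R$, for finite sequences $p$, by recursion on the length:

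$$\gamma_{\theta|j}(\theta_j)=F\Big(\big\{\gamma_{\theta|i}(\theta_{i+1})\big\}_{0\leq i<j},\ \big\{\gamma_{\theta|i}(\underline w)\big\}_{0\leq i<j},\ \theta_0\Big). \tag{5}$$

For $j=0$ this is $e(\theta_0)$. For $j\geq1$, the variable $\theta_j$ occurs only in the last supporter. When $\theta_j=\underline w$, this supporter cancels the last attacker. Thus

$$\gamma_{\theta|j}=\pi\circ\gamma_{\theta|(j-1)}\ \text{ for a support step }\pi,\qquad \gamma_{\theta|j}(\underline w)\equiv\gamma_{\theta|(j-1)}(\theta_{j-1}). \tag{6}$$

So $\gamma_p$ is a chain of length $|p|$. Up to $\equiv$, each of its points is the starting point of a chain that is one step longer.

**Lemma 4.** *If $X\subseteq\mathbb R^k$ and the semantics is $k$-sensitive, then some $\gamma_p$ with $|p|<k$ is self-sustaining.*

**Proof:** Define

$$y:W^{k+1}\to\mathbb R^k,\qquad y(\theta)=\gamma_{\theta|k}(\theta_k).$$

By (5), $y$ is continuous. Abbreviate $\sim_{\gamma_p}$ by $\sim_p$. For $j<i\leq k$, the chain $\gamma_{\theta|i}$ arises from $\gamma_{\theta|j}$ by applying a support context of positive length. Hence (4) and (6) give

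$$\gamma_{\theta|i}(\theta_i)\ \sim_{\theta|j}\ \gamma_{\theta|i}(\underline w)\ \equiv\ \gamma_{\theta|(i-1)}(\theta_{i-1}).$$

Applying this for $i=k,\dots,j+1$, we obtain

$$y(\theta)\ \sim_{\theta|j}\ \gamma_{\theta|j}(\theta_j). \tag{7}$$

Suppose that the lemma fails. For every $p$ with $|p|<k$, the $\sim_p$-class of $\gamma_p(u)$ is then a non-constant function of $u$. Since $W$ is connected, there is a point at which this function is not locally constant. Choose $\tau_0,\dots,\tau_{k-1}$ successively, so that $\tau_j$ is such a point for $p=\tau|j$.

By downward induction on $j=k,\dots,0$, we construct compact intervals $I_j\subseteq W$ of positive length such that the box

$$Q_j=\{\tau_0\}\times\dots\times\{\tau_{j-1}\}\times I_j\times\dots\times I_k$$

has the following property: in each direction $i\geq j$, its two opposite faces have disjoint images under $y$.

For $j=k$, take $I_k=W$. By $k$-sensitivity, the two endpoints of $\gamma_{\tau|k}$ have different degrees, so they are different states.

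Now let $Q_{j+1}$ be given. The images of its opposite faces are compact and disjoint, so they have positive distance. By uniform continuity, they stay disjoint when $\theta_j$ is allowed to range over a sufficiently small interval around $\tau_j$. By the choice of $\tau_j$, this interval contains some $u\in W$ with

$$\gamma_{\tau|j}(u)\not\sim_{\tau|j}\gamma_{\tau|j}(\tau_j).$$

Let $I_j$ have the endpoints $\tau_j$ and $u$. By (7), the two faces of $Q_j$ in direction $j$ are mapped into different classes of $\sim_{\tau|j}$. Their images are therefore disjoint, which completes the induction.

The Borsuk–Ulam theorem [8] states that every continuous map from the $k$-sphere to $\mathbb R^k$ identifies two antipodal points. By radial projection, $y$ identifies two points of the boundary of the $(k+1)$-dimensional box $Q_0$ that are symmetric about its centre. These points lie on opposite faces, a contradiction. $\square$

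**Lemma 5.** *Under the assumptions of Lemma 4, there are*

- *states $x,x'\in R$ and a support context $C$ of positive length with $\rho(C(x))<\rho(C(x'))$, and*
- *a circuit $\Phi$ with non-negative coefficients and a vector $v\geq0$ with remote entries,*

*such that $v_1=[x']-[x]$ and $\Phi(v)\geq v$.*

**Proof:** Let $\gamma=\gamma_p$ be given by Lemma 4. Put $x=\gamma(\underline w)$, $x'=\gamma(\overline w)$ and $\sigma=[x']-[x]$. Extend $p$ to a sequence $p'$ of length $k$. By (6), $\gamma_{p'}=C\circ\gamma$ for a support context $C$ of positive length. By $k$-sensitivity, $\rho(C(x))<\rho(C(x'))$.

Every support step $\pi$ has the form $[\pi(z)]=\psi(c+[z],w)$. Therefore

$$[\pi(z')]-[\pi(z)]=\Delta_{c+[z],w}\big([z']-[z]\big). \tag{8}$$

All differences $[\gamma(u')]-[\gamma(u)]$ are remote. Indeed, they lie in $\Gamma_0$. If they all lie in $\Gamma_N$, then (8) and Lemma 1 show that the difference of each pair (4) lies in $\Gamma_{N+1}$. Since $\gamma$ is self-sustaining, each $[\gamma(u')]-[\gamma(u)]$ is a sum of such differences, and so it lies in $\Gamma_{N+1}$.

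In particular, we can write

$$\sigma=\sum_i\pm\big([C_i(\gamma(u_i'))]-[C_i(\gamma(u_i))]\big),$$

with $u_i\leq u_i'$ and support contexts $C_i$ of lengths $d_i\geq1$. For $0\leq r\leq d_i$, let $\delta_{i,r}$ be the bracketed difference with $C_i$ replaced by its first $r$ steps. By (8), there are increments $\Delta_{i,r}$ with $\delta_{i,r}=\Delta_{i,r}(\delta_{i,r-1})$. Thus all $\delta_{i,r}$ are remote. By (O), we have $\delta_{i,r}\geq0$ and $x\preceq\gamma(u_i)\preceq\gamma(u_i')\preceq x'$. It follows that

$$\delta_{i,0}\leq\sigma\quad\text{for each }i,\qquad\qquad \sigma\leq\sum_i\delta_{i,d_i}. \tag{9}$$

The circuit has one coordinate named $1$, and coordinates $(i,r)$ for $1\leq r<d_i$. Reading $s_{i,0}$ as $s_1$, put

$$\Phi(s)_1=\sum_i\Delta_{i,d_i}(s_{i,d_i-1}),\qquad \Phi(s)_{i,r}=\Delta_{i,r}(s_{i,r-1}).$$

Let $v_1=\sigma$ and $v_{i,r}=\delta_{i,r}$ for $1\leq r<d_i$. Then $\Phi(v)\geq v$ by (9) and the monotonicity of increments. $\square$

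### 5.3 The Dimension Bound

**Theorem 2.** *Let $k\geq1$. If a local semantics of dimension at most $k$ satisfies twin cancellation, support monotonicity and $k$-sensitivity, then its degrees diverge on some finite graph.*

**Proof:** Take $x,x',C,\Phi,v$ from Lemma 5. Since $\Phi$ is monotone, $\Phi^t(v)\geq v$ for all $t$. By Lemma 2, some graph has a combination $Y_1$ such that $Y_1(t)=0$ for infinitely many $t$, and $Y_1(t)\geq[x']-[x]$ for infinitely many $t$.

Write $C=\pi_d\circ\dots\circ\pi_1$, where $[\pi_i(z)]=\psi(c_i+[z],w_i)$. Add arguments $o_1,\dots,o_d$ with weights $w_1,\dots,w_d$. The input of $o_1$ is $Y_1$ plus an acyclic combination that is eventually $c_1+[x]$. For $i>1$, the input of $o_i$ is $o_{i-1}$ plus an acyclic combination that is eventually $c_i$.

Let $t$ be large. If $Y_1(t)=0$, then $o_d$ has degree $\rho(C(x))$ at time $t+d$. If $Y_1(t)\geq[x']-[x]$, then the state of $o_1$ at time $t+1$ is $\succeq\pi_1(x')$ by Lemma 3. So $o_d$ has degree at least $\rho(C(x'))$ at time $t+d$. Both cases occur infinitely often, and $\rho(C(x))<\rho(C(x'))$. Hence the degree of $o_d$ diverges. $\square$

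For $W\subseteq(0,1)$, the semantics $\mathsf T_{k+1}$ shows that one more dimension suffices. Other intervals $W$ are handled by rescaling the weights.

Mossakowski and Neuhaus showed that the matrix exponential cannot be computed locally from one number per argument. No finite amount of continuous auxiliary information repairs this.

**Corollary 1.** *No local semantics of finite dimension has the degrees $\exp(G)w$ on all trees.*

**Proof:** Such a semantics would satisfy twin cancellation. It would be support monotone and $h$-sensitive for all $h$, since the relevant weight has the coefficient $1/h!$. By unfolding, its degrees at time $t$ on any graph would be $\sum_{i\leq t}G^iw/i!$. These converge, contradicting Theorem 2. $\square$

The case $k=1$ connects the theorem with the divergence result of [9] for *sum*.

**Corollary 2.** *Every well-behaved modular semantics in the sense of [9] that satisfies Franklin, and whose domain contains a positive number, diverges on some graph.*

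**Proof:** Choose $W$ in the interior of the domain, with $\underline w>0$. Twin cancellation follows from Franklin, and support monotonicity from the reinforcement axioms.

The proof of Theorem 2 used sensitivity only for the chains $\gamma_p$ with $|p|=k$. For $k=1$ these are the maps $u\mapsto F(\{u\},\{\underline w\},\theta_0)$. The value at $\underline w$ is $\theta_0$. The value at $\overline w$ is larger, by the strengthening axioms of [9]. $\square$

### 5.4 Semantics Based on Sums

For sums we can dispense with monotonicity and sensitivity. We use two classical results.

- *Yamabe's theorem* [16], specialised to $\mathbb R^k$: every path-connected additive subgroup of $\mathbb R^k$ is a linear subspace.
- *Levitzki's theorem* [13]: if all members of a multiplicative semigroup of linear maps on a $d$-dimensional space are nilpotent, then every product of $d$ members is zero.

**Theorem 3.** *For a local semantics based on a sum of width $k$ that satisfies neutrality, the following are equivalent.*

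1. *The states converge on all graphs.*
2. *On all graphs, $f^t=f^k$ for all $t\geq k$.*

*In this case the limit state of an argument is independent of the weights of all ancestors at distance greater than $k$.*

**Proof:** Statement 2 clearly implies statement 1 and the final claim. For the converse, use the additive form $\psi=\varphi\circ\iota$ on the group $\Gamma\subseteq\mathbb R^k$ generated by $\varphi(R)$.

Moving all weights of a tree continuously to $w_0$ moves the message of its root to $0$. Hence $\Gamma$ is path-connected, and so it is a subspace.

For a subspace $U\subseteq\Gamma$, let $D(U)$ be the group generated by the images of $U$ under all increments. The paths $\lambda\mapsto\Delta_{c,w}(\lambda u)$ show that $D(U)$ is again a subspace. Put $V_0=\Gamma$ and $V_{t+1}=D(V_t)$. This sequence decreases, and it is constant from its first repetition on. Therefore $V=V_k$ satisfies $D(V)=V$.

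Put $m^{-1}=0$. By (2) and induction, all entries of $m^t-m^{t-1}$ lie in $V_t$. If $V=0$, then $m^k=m^{k-1}$. Thus $f^{k+1}=f^k$, and statement 2 holds.

Suppose that $V\neq0$. Lemma 1 gives $V_N\subseteq\Gamma_N$, so all elements of $V$ are remote. We shall find a circuit $\Phi$ and a vector $v\in V^n$ such that, for every $L\geq1$, the sequence $\Phi^{qL}(v)$ does not tend to $0$. By Lemma 2, the messages then diverge on some graph. Since $\varphi$ is continuous, so do the states.

Let $U$ be maximal among the proper subspaces of $V$ with $D(U)\subseteq U$. The identity

$$\Delta_{c,w}(z'+z)=\Delta_{c,w}(z')+\Delta_{c+z',w}(z) \tag{10}$$

shows that increments induce continuous maps on $V/U$. There are two cases.

*Case 1: $\Delta_{c+z',w}(z)-\Delta_{c,w}(z)\notin U$ for some $c\in\Gamma$, $w\in W$ and $z,z'\in V$.*

Then $z\notin U$. Consider finite lists $v_1=z,v_2,\dots,v_n$ in which each $v_i$ with $i\geq2$ is congruent modulo $U$ to an integer combination of increments of earlier members. Let $M\subseteq V$ be the set of vectors that occur in such lists at a position $i\geq2$. Concatenating and extending lists shows that $M$ is a subgroup that is closed under increments. It contains $U$ and all increments of $z$.

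The path component $M_0$ of $0$ in $M$ is a subgroup, and hence a subspace. It contains $U$. It is closed under increments, because they are continuous and fix $0$. It also contains the path

$$\lambda\mapsto\Delta_{c+\lambda z',w}(z)-\Delta_{c,w}(z),$$

which leaves $U$. By maximality, $M_0=V$. Hence $z\in M$, so some list has $v_n=v_1$ with $n\geq2$.

Every member of this list, including the first, is congruent to an integer combination of increments of its members. These combinations define a circuit $\Phi$ with $\Phi(v)\in v+U^n$. Then $\Phi^t(v)\in v+U^n$ for all $t$, and this closed set does not contain $0$.

*Case 2: there are no such $c,w,z,z'$.*

By (10), the maps induced by increments on $V/U$ are additive. Being continuous, they are linear. Their images span $V/U$, because $D(V)=V$. So they have non-zero products of every length. By Levitzki's theorem, some product $\Lambda=\Delta_n\circ\dots\circ\Delta_1$ is not nilpotent on $V/U$.

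Choose an integer $N$ such that $N^n\Lambda$ has a complex eigenvalue of modulus greater than $1$. Choose $z\in V$ whose class is not annihilated by a corresponding left eigenvector. Then $(N^n\Lambda)^qz$ tends to infinity in $V/U$.

Put $\Phi(s)_{i+1}=N\Delta_i(s_i)$, with indices modulo $n$, and $v=(z,0,\dots,0)$. Modulo $U$, the first entry of $\Phi^{qn}(v)$ is $(N^n\Lambda)^qz$. Hence $\Phi^{qL}(v)$ is unbounded in $q$, for every $L\geq1$. $\square$

The bound of $k$ rounds is attained. For $W=[0,1]$, the semantics $\mathsf T_{k+1}$ satisfies neutrality. It has width $k$, since the last coordinate is never passed on. On a long path of supports with weights $\frac12$, it has $f^k\neq f^{k-1}$.

## 6 Substitution

One might give up the iteration (1) and choose solutions of the fixpoint equation by another method. We show that this conflicts with the unrestricted replacement of subgraphs by their values.

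**Lemma 6.** *If a local semantics satisfies Franklin and has a selection that satisfies substitution, then every graph has exactly one solution.*

**Proof:** Let $x^1$ and $x^2$ be solutions of a graph $\mathbb A$. Form $\mathbb A^+$ by adding, for every argument $b$ and $i\in\{1,2\}$, two fixed arguments $b_i$ and $b_i'$ with state $x^i_b$. For every edge from $b$ to $a$ in $\mathbb A$, add an edge of the same sign from $b_i$ to $a$, and one of the opposite sign from $b_i'$ to $a$.

Obtain $\mathbb A^i$ from $\mathbb A^+$ as follows. For each non-fixed argument $b$ of $\mathbb A$, turn $b_i'$ into an ordinary argument with the same weight, supporters and attackers as $b$ has in $\mathbb A^+$.

In every solution of $\mathbb A^i$, the arguments $b$ and $b_i'$ have the same state, so their contributions cancel. So do those of $b_{3-i}$ and $b_{3-i}'$. Only the fixed parents $b_i$ remain. Since $x^i$ solves $\mathbb A$, both $a$ and $a_i'$ must have the state $x^i_a$, for every argument $a$ of $\mathbb A$.

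Fixing the arguments $b_i'$ at their selected states thus turns $\mathbb A^i$ into $\mathbb A^+$. By substitution, the selected solution of $\mathbb A^+$ restricts to $x^i$ on $\mathbb A$. This holds for both values of $i$, so $x^1=x^2$. $\square$

**Theorem 4.** *A local semantics has no selection that satisfies substitution in either of the following cases.*

*(a) It has dimension at most $k$ and satisfies Franklin, compactness, order and $k$-sensitivity.*

*(b) It is based on a sum of width $k$ with bounded $\varphi$, it satisfies neutrality, and $f^{k+1}\neq f^k$ on some graph.*

The proof, in the appendix, turns the circuits of Section 5 into graphs with two solutions. By Theorem 1, the dimension in (a) is optimal. Part (b) applies, for example, to the fixpoint equations of the Euler-based and quadratic energy semantics, whichever method is used to solve them.

## 7 Related Work

The closest work is that of Mossakowski and Neuhaus [9]. It supplies the iteration, the matrix exponential example and the proposal to substitute subgraphs. Their divergence proof lets two groups of arguments repeatedly overtake each other. It relies on scalar summation and on the total order of the degrees. Neither is available for general states, and Theorem 1 shows that the answer there depends on the dimension. The Franklin characteristic is due to Amgoud and Ben-Naim [3].

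Potyka [12] derives convergence from the contraction principle, and observes that such guarantees restrict how far degrees can move from the initial weights. Our restriction concerns how far influence can travel, and it is necessary whichever way convergence is proved. Potyka [11, 12] also introduces continuous-time versions of the iteration. Theorems 2 and 3 do not address these, whereas Theorem 4 applies to every method that returns a solution on all graphs.

Alfano et al. [1] deliberately give up Franklin in favour of a ratio-sensitive aggregation, and provide sufficient conditions for convergence. Wang and Shen [15] achieve convergence on all graphs with two degrees per argument. Theorem 2 marks a limit for approaches of this kind. Within Definition 2, two numbers cannot combine convergence with twin cancellation, support monotonicity and $2$-sensitivity.

Several ideas used here have precedents. Sequences as values of arguments appear in the tuple-based valuations of Cayrol and Lagasquie-Schiex [4] and the burden-based semantics of Amgoud and Ben-Naim [2]. The trace semantics follows the same idea. The relation $\equiv$ is the usual syntactic congruence on trees. The Borsuk–Ulam theorem is an established tool for bounding the dimension of continuous representations [5], including sum representations of functions on sets [14]. Those bounds concern given target functions, whereas ours is derived from convergence.

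The case distinction in Theorem 3 resembles the distinction between affine and non-affine simple algebras in universal algebra [7]. Lemma 6 adapts an idea of Norde et al. [10], who rule out consistent equilibrium selection by embedding a given Nash equilibrium into a game with a unique equilibrium.

## 8 Conclusion and Future Work

We have determined the cost of combining cancellation with convergence on all bipolar graphs. For continuous local semantics with twin cancellation and support monotonicity, sensitivity at distance $h$ takes exactly $h+1$ numbers per argument. Scalar summation, which diverges, and the matrix exponential, which needs infinitely many coordinates, lie at the two ends of this scale. For sums of finite width with a neutral weight, the states converge on all graphs only if they stop changing after a fixed number of rounds.

Some questions remain open. We do not know whether support monotonicity can be removed from Theorem 2. We also do not know whether the same bound holds for damped or continuous-time iteration, where an argument remembers its own previous state. Our proof gives no bound on the size of the divergent graph, and such a bound for Lipschitz continuous updates would be useful.

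Finally, Theorem 4 concerns the substitution of arbitrary subgraphs. It does not exclude restricted forms, such as substituting only sets of arguments that contain all their ancestors. It would be interesting to find the largest class of substitutions that a semantics of finite dimension can support.

## A Proofs

**Proof of Lemma 2.** Let $\Phi$ be as in (3). By Lemma 1, there are acyclic combinations $b_r$ that are eventually $c_r$, and $b_i'$ that are eventually $v_i$. Choose $t_1$ such that all of them have their final values from time $t_1$ on.

Since $v_i$ is remote, there is also an acyclic combination $b_i''$ that vanishes for $t\leq t_1$ and is eventually $v_i$. Put $P_i=b_i'-b_i''$. For some $t_2>t_1$ we then have

$$P(t_1)=v,\qquad P(t)=0\quad(t\geq t_2).$$

Let $L=t_2+1$. For each $r$, add an argument $p_r$ with weight $w_r$ and input $b_r$. For each $r$ and each layer $\ell\in\mathbb Z/L$, add an argument $z_{\ell,r}$ with weight $w_r$. Define combinations

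$$Y_{\ell,i}=\sum_r\kappa_{ir}(z_{\ell,r}-p_r)+\mathbf 1_{\ell=0}\,P_i ,$$

and give $z_{\ell+1,r}$ the input $b_r+Y_{\ell,j(r)}$.

Let $\Phi_t$ be the circuit (3) with $b_r(t)$ in place of $c_r$. By (2),

$$Y_\ell(0)=\mathbf 1_{\ell=0}\,P(0),\qquad Y_{\ell+1}(t+1)=\Phi_t(Y_\ell(t))+\mathbf 1_{\ell+1=0}\,P(t+1).$$

Here $\Phi_t(0)=0$ for all $t$, and $\Phi_t=\Phi$ for $t\geq t_1$.

Follow the values $Y_\ell(t)$ with $\ell=t-t_1$ modulo $L$. Since $t_1<L$, this sequence visits layer $0$ exactly at the times $t_1,t_1+L,\dots$. It is $0$ before time $t_1$ and receives $v$ at time $t_1$. At all later visits, $P$ vanishes. Therefore $Y_0(t_1+qL)=\Phi^{qL}(v)$.

The sequence with $\ell=t-t_2$ modulo $L$ visits layer $0$ exactly at the times $t_2,t_2+L,\dots$. At all these times $P$ vanishes, so the sequence is identically $0$. Thus $Y=Y_0$ has the required properties. $\square$

**Proof of Theorem 4.** By Lemma 6, it suffices to find a graph with two solutions.

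In case (a), equality satisfies (E) and the given partial order satisfies (O). So Lemmas 3–5 hold for these two relations, with $\Gamma$ the free abelian group on $R$. In case (b), use the additive form from Theorem 3. In both cases, an input $s\in\Gamma$ and a weight $w$ determine a state, which we denote by $\iota(s,w)$.

Given a circuit (3), form a graph with ordinary arguments $z_r$ of weight $w_r$ and fixed arguments $p_r$ of state $\iota(c_r,w_r)$. The input of $z_r$ is

$$c_r+\sum_{r'}\kappa_{j(r),r'}(z_{r'}-p_{r'}).$$

The constant $c_r$ is supplied by further fixed arguments. Multiplicities are realised by copies, to which we assign equal states.

For $u\in\Gamma^n$, define the state vector $z(u)$ by $z(u)_r=\iota(c_r+u_{j(r)},w_r)$. One update sends $z(u)$ to $z(\Phi(u))$. Hence $z(0)$ is a solution. Moreover, $z(u)=z(0)$ implies $\Phi(u)=0$.

(a) Take $x,x',C,\Phi,v$ from Lemma 5. Then $0\leq v\leq\Phi(v)\leq\Phi^2(v)\leq\cdots$. By Lemma 3, the sequence $z(0),z(v),z(\Phi(v)),\dots$ increases in every entry. Since the order is closed, every accumulation point lies above all members of the sequence. So any two accumulation points lie above each other, and they are equal. By compactness, the sequence converges. By continuity, its limit is a solution.

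If this limit were $z(0)$, then $z(v)=z(0)$ by antisymmetry. This would give $\Phi(v)=0$, and hence $[x']-[x]=v_1\leq0$. Applying Lemma 3 to the first step of $C$, and (O) to the remaining steps, we would obtain $\rho(C(x'))\leq\rho(C(x))$. This contradicts Lemma 5. So the graph has two solutions.

(b) In the proof of Theorem 3 we have $V\neq0$, because $f^{k+1}\neq f^k$ on some graph. All increments have bounded range. Case 2 is therefore impossible: linear maps with bounded range are zero, and their images cannot span $V/U$.

Case 1 provides a circuit $\Phi$ that maps the affine space $v+U^n$ continuously into a bounded subset of itself. This space does not contain $0$. By Brouwer's fixed point theorem, it contains some $u$ with $\Phi(u)=u$. Then $z(u)$ is a solution, and $z(u)\neq z(0)$ because $\Phi(u)\neq0$. $\square$
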